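# When Is Out-of-Distribution Detection Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed in the open world must recognize *out-of-distribution* (OOD) inputs, although it is trained on *in-distribution* (ID) data only. Fang et al. (2022) developed the PAC theory of this task and asked for a necessary and sufficient condition for its learnability. They conjectured that their *compatibility condition* is the answer whenever the hypothesis space has finite Natarajan dimension. The conjecture is known to fail, and the question has remained open. First, we show that compatibility is not even necessary, so their characterization of the finite-ID-distribution space needs a correction, which we supply. Then, we characterize learnability for every hypothesis space of finite Natarajan dimension, assuming only that the ID distributions have densities with respect to a common measure. Next, for uniformly integrable domain spaces, which include all density-based spaces, we characterize learnability for *every* hypothesis space: the optimal risk must be almost linear on domains whose ID distributions are close in the Gaussian maximum mean discrepancy, with one extra requirement at point masses. Neither result assumes realizability. Lastly, in realizable density-based spaces, we find the exact condition for learnability and the optimal learning rate.

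## 1 Introduction

Supervised learning relies on test data that resemble the training data. OOD detection removes part of this reliance: some test inputs belong to unseen classes, and the classifier has to reject them while labeling the others correctly. Since no OOD data are available in training, success depends jointly on the hypothesis space $\mathcal H$ and on the domain space $\mathscr D$, the set of test distributions that may occur.

Fang et al. [1, 2] analyzed several such pairs. Their central notion is *compatibility*: domains that share an ID distribution must share a nearly optimal hypothesis. They state that it characterizes learnability when there are finitely many ID distributions [1, Theorem 8]. For density-based spaces, they prove that realizability and finite Natarajan dimension suffice [1, Theorem 9], and they obtain an equivalence for one-class neural networks [1, Theorem 11]. The general problem is left open in [1, Appendix B], with the conjecture that compatibility solves it whenever $\mathcal H$ is learnable in the supervised sense. Garov and Chaudhuri [3] gave a counterexample. Later characterizations [4, 5] concern the realizable, distribution-free case with one ID class. We study the general problem:

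> *Which pairs $(\mathscr D,\mathcal H)$ admit a consistent OOD detection algorithm, when there are arbitrarily many ID classes and no hypothesis needs to be perfect?*

**Main Results.** Compatibility has to be changed in two ways. It must be weakened, because an algorithm can use the randomness of its sample to choose from a *list* of hypotheses (Theorems 1 and 2). It must also be strengthened, because nearby ID distributions cannot be told apart (Theorem 3). These changes lead to the following necessary and sufficient conditions. Theorems 5 and 6 are the main results.

| Domain space | Hypothesis space | Learnable if and only if | Theorem |
|---|---|---|---|
| dominated ID, arbitrary OOD | finite Natarajan dimension | stable compatibility and the point-mass condition hold | 5 |
| uniformly integrable | arbitrary | the uniform linear and point-mass conditions hold | 6 |
| uniformly integrable | finite Natarajan dimension | the closure of $\mathscr D$ is compatible | 7 |
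| finite-ID-distribution | arbitrary | compatibility holds with suitable mixtures | 8 |
| realizable density-based | arbitrary | the true labelings are totally bounded | 9 |

The point-mass condition is vacuous when the ID distributions have no atoms. Stable compatibility involves statistics of several sample points at once, and Theorem 4 shows that their number cannot be bounded in advance.

**Implications and Impacts of Theory.** First, with bounded densities, one fixed kernel distance decides learnability for all models, under both risk and AUC. Second, the conjecture of [1] is true for closed density-based spaces, and this covers neural networks with any number of classes. Third, realizability governs the rate. With it, the optimal rate is of order $b^2v\ln(en/v)/n$, where $b$ bounds the densities and $v$ is the graph dimension (Theorem 10). Without it, learning can be arbitrarily slow even for two hypotheses.

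## 2 Learning Setups

We use the framework of [1]. Let $\mathcal X\subset\mathbb R^d$ be a Borel set. The ID labels are $1,\dots,K$ and the OOD label is $K+1$. We regard $\mathcal Z=\mathcal X\times\{1,\dots,K\}$ and $\mathcal W=\mathcal X\times\{1,\dots,K+1\}$ as subsets of $\mathbb R^{d+1}$.

**Domains and Domain Spaces.** A *domain* is a triple $D=(P,Q,\alpha)$. Here $P$ is an ID distribution on $\mathcal Z$, $Q$ is an OOD distribution on $\mathcal X\times\{K+1\}$, and $\alpha\in[0,1)$. We also write $D$ for the distribution $(1-\alpha)P+\alpha Q$. A *domain space* $\mathscr D$ is a nonempty set of domains. It is *prior-unknown* if it is closed under changing $\alpha$. The *class of $P$* is the set of domains in $\mathscr D$ whose ID distribution is $P$.

**Hypothesis Spaces and Risks.** A hypothesis space $\mathcal H$ is a nonempty set of Borel maps $h:\mathcal X\to\{1,\dots,K+1\}$. We say that $h$ *rejects* $x$ if $h(x)=K+1$, and *accepts* $x$ otherwise. The loss $\ell$ vanishes exactly on the diagonal and is scaled to take values in $[0,1]$. With $L_h(x,y)=\ell(h(x),y)$, the risk and the excess risk are
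$$R_D(h)=\int L_h\,dD,\qquad r_D(h)=R_D(h)-\inf_{h'\in\mathcal H}R_D(h').$$
The *graph dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathcal H$. It is finite exactly when the Natarajan dimension is finite, that is, when $\mathcal H$ is learnable in the supervised sense [18].

**Learnability.** An *algorithm* is a map $\mathbf A:\bigcup_n\mathcal Z^n\to\mathcal H$ such that $(S,x)\mapsto\mathbf A(S)(x)$ is Borel. As in [1], it is deterministic and receives an ordered sample.

**Definition 1 (Learnability [1]).** OOD detection is *learnable* in $\mathscr D$ for $\mathcal H$ if some algorithm satisfies
$$\sup_{D=(P,Q,\alpha)\in\mathscr D}\ \mathbb E_{S\sim P^n}\,r_D(\mathbf A(S))\longrightarrow0\qquad(n\to\infty).$$

An algorithm may ignore the end of its sample. Hence it is enough to find, for each $\epsilon>0$, one sample size and one algorithm for which the supremum is at most $\epsilon$.

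**Representative Spaces.** A family of probability measures is *uniformly integrable* (UI) if there is a probability measure $\nu$ with the following property: for every $\epsilon>0$ there is $\eta>0$ such that $\nu(B)\le\eta$ implies $P(B)\le\epsilon$ for all $P$ in the family. We consider four kinds of domain spaces.

- *Dominated space:* the ID distributions have densities with respect to one $\sigma$-finite measure. The OOD distributions are arbitrary.
- *UI space:* the ID and OOD distributions together form a UI family.
- *Finite-ID-distribution space* [1]: a prior-unknown space with finitely many ID distributions.
- *Density-based space* [1]: a prior-unknown space for which there are a measure $\mu$ on $\mathcal X$ and $b\ge1$ such that the $\mathcal X$-marginal of every $(P+Q)/2$ has a $\mu$-density with values in $[1/b,b]$.

In a density-based space, $\mu(\mathcal X)\le b$ and the marginal densities of $P$ and $Q$ are at most $2b$. Such a space is therefore UI. All four kinds are dominated.

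## 3 Learning with Lists of Hypotheses

A *mixture* $\rho$ is a family $(h_u)_{u\in U}$ in $\mathcal H$, where $U$ is a standard Borel probability space and $(u,x)\mapsto h_u(x)$ is Borel. We put $r_D(\rho)=\mathbb E_u\,r_D(h_u)$. A *list* is a uniform mixture of finitely many hypotheses, with repetitions allowed.

**Definition 2.** A set $\mathscr E$ of domains is *$\epsilon$-compatible* if some list $\rho$ has $r_D(\rho)\le\epsilon$ for all $D\in\mathscr E$. It is *purely $\epsilon$-compatible* if the list can be a single hypothesis.

**Condition 1 (Compatibility [1]).** For every $\epsilon>0$, the class of every ID distribution is purely $\epsilon$-compatible.

In prior-unknown spaces this is equivalent to [1, Condition 3], which asks for one hypothesis that nearly minimizes both the ID risk and every OOD risk of the class. One direction follows by averaging, and the other by taking $\alpha=0$ and $\alpha\to1$.

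We call OOD detection *list-learnable* if for every $\epsilon>0$ there are $n$, $t$ and algorithms $\mathbf A_1,\dots,\mathbf A_{2^t}$ such that
$$2^{-t}\sum_{i}\mathbb E_{S\sim P^n}\,r_D(\mathbf A_i(S))\le\epsilon\qquad\text{for all }D\in\mathscr D.\tag{1}$$
A deterministic algorithm can draw the index $i$ from the order of its sample, unless the sample is constant. The next condition handles that case.

**Condition 2 (Point-mass Condition).** For every $\epsilon>0$ there is $\delta>0$ such that, for every $z\in\mathcal Z$, the set $\{D\in\mathscr D:P(\{z\})\ge1-\delta\}$ is purely $\epsilon$-compatible.

> **Theorem 1.** In a dominated space, OOD detection is learnable for $\mathcal H$ **if and only if** it is list-learnable and Condition 2 holds.

## 4 Impossibility Theorems for the Compatibility Condition

In this section we show that Condition 1 fails in both directions, and we identify a limit on possible repairs. All examples have $K=1$ and the zero-one loss.

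**Compatibility Is Not Necessary.**

> **Theorem 2.** There are a bounded $\mathcal X$, a space $\mathcal H$ of VC dimension one and a prior-unknown space with a single ID distribution such that Condition 1 fails, yet OOD detection is learnable at rate $1/n$.

This contradicts the "only if" part of [1, Theorem 8], which is repeated in [2]. The proof there selects a good sample after fixing a domain, and then uses that sample for the whole class. The good sample may, however, depend on the OOD distribution. The "if" part is unaffected. Our example adapts the marker classes of [4, 5].

**Compatibility Is Not Sufficient, Even with Bounded Densities.**

> **Theorem 3.** For every sequence $a_n\in(0,1/16]$ there is a density-based space, with $|\mathcal H|=2$, that satisfies Condition 1 and in which every algorithm has worst-case expected excess risk at least $a_n$ at each sample size $n$. OOD detection is learnable in this space if and only if $a_n\to0$.

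Compatibility must therefore extend to ID distributions that are close. We use two notions of closeness.

**Definition 3 (Discrepancies).** A *VC discrepancy of order $k$* is
$$\Delta(P,P')=\sup_{B\in\mathcal B}\big|P^k(B)-P'^k(B)\big|,$$
where $\mathcal B$ is a class of Borel subsets of $\mathcal Z^k$ with finite VC dimension. The *maximum mean discrepancy* [12] is
$$\mathrm{MMD}(P,P')=\big\|\mathbb E_P\,\varphi(z)-\mathbb E_{P'}\varphi(z)\big\|,$$
where $\varphi$ is the feature map of the Gaussian kernel $e^{-\|z-z'\|^2}$ on $\mathbb R^{d+1}$. The *diameter* of a set of domains is the diameter of the set of its ID distributions.

**No Fixed Order Is Enough.**

> **Theorem 4.** For every $k\ge1$ there is a prior-unknown space on a countable $\mathcal X$, with $|\mathcal H|=2$, that is learnable at an exponential rate and has the following property. For every $\delta>0$ and every VC discrepancy of order at most $k$, some pair of domains has diameter at most $\delta$ and is not $\frac15$-compatible. The same holds for the MMD of any bounded kernel.

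This is an OOD counterpart of the hierarchy of discriminators of Livni and Mansour [9].

## 5 When OOD Detection Is Learnable

**OOD Detection in Dominated Spaces.** Theorems 2–4 suggest using lists, neighborhoods and discrepancies of all orders.

**Condition 3 (Stable Compatibility).** For every $\epsilon>0$ there are a VC discrepancy $\Delta$ and $\delta>0$ such that every subset of $\mathscr D$ with $\Delta$-diameter at most $\delta$ is $\epsilon$-compatible.

> **Theorem 5.** Let $\mathscr D$ be dominated and let $\mathcal H$ have finite Natarajan dimension. OOD detection is learnable in $\mathscr D$ for $\mathcal H$ **if and only if** Conditions 2 and 3 hold. Furthermore, if the ID distributions form a UI family, the equivalence holds with MMD in place of $\Delta$.

Theorem 5 covers all the hypothesis spaces in the conjecture of [1] and places no restriction on the OOD distributions.

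**OOD Detection in UI Spaces.** In UI spaces we can remove the assumption on $\mathcal H$, and we can replace Condition 3 by a condition on optimal risks alone. Define
$$\omega(\delta)=\sup\Big\{\inf_{h\in\mathcal H}\sum_{j=1}^l\lambda_jR_{D_j}(h)-\sum_{j=1}^l\lambda_j\inf_{h\in\mathcal H}R_{D_j}(h)\Big\}.$$
The supremum is over all finite sets $\{D_1,\dots,D_l\}\subset\mathscr D$ of MMD-diameter at most $\delta$ and all probability vectors $\lambda$. The quantity in braces equals $\inf_h\sum_j\lambda_jr_{D_j}(h)$.

**Condition 4 (Uniform Linear Condition).** $\omega(\delta)\to0$ as $\delta\to0$.

The linear and multi-linear conditions of [1] ask for linearity within the class of one ID distribution, and they are necessary for learnability. Condition 4 asks for approximate linearity across nearby classes.

> **Theorem 6.** Let $\mathscr D$ be a UI space, for example a density-based space, and let $\mathcal H$ be any hypothesis space. OOD detection is learnable in $\mathscr D$ for $\mathcal H$ **if and only if** Conditions 2 and 4 hold.

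The *closure* $\overline{\mathscr D}$ of a UI space consists of all limits $(P,Q,\alpha)$ of its domains, where the two distributions converge in MMD. We allow $\alpha=1$ in the closure.

> **Theorem 7.** Let $\mathscr D$ be a UI space and let $\mathcal H$ have finite Natarajan dimension. OOD detection is learnable in $\mathscr D$ for $\mathcal H$ **if and only if** $\overline{\mathscr D}$ satisfies Condition 1.

The excess risk is continuous in $\alpha$. Hence the conjecture of [1] holds for every prior-unknown UI space whose set of pairs $(P,Q)$ is closed.

**OOD Detection in the Finite-ID-Distribution Space.** The next result replaces [1, Theorem 8]. It does not require $\mathcal X$ to be bounded.

> **Theorem 8.** In a finite-ID-distribution space, OOD detection is learnable for $\mathcal H$ **if and only if** the following holds. For every ID distribution $P$ and every $\epsilon>0$, some mixture $\rho$ has $r_D(\rho)\le\epsilon$ on the class of $P$, where $\rho$ is a list if $P$ is discrete and a single hypothesis if $P$ is a point mass. Furthermore, Condition 1 implies a learning rate $O(e^{-cn})$ for some $c>0$.

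## 6 Connecting Theory to Practice

**Neural Networks.** The network-based hypothesis spaces of [1] have finite Natarajan dimension, by the VC bounds quoted there. So do the score-based spaces, provided that their ID classifier space does. Theorems 5 and 7 thus apply to them for every $K$, whereas [1, Theorem 11] assumes that $K=1$ and that optimal risks are attained. The proof of that theorem also uses the step discussed after Theorem 2. Theorem 7 supplies the implication needed there, from learnability to compatibility.

**Realizable Density-based Spaces.** Suppose that every domain has a hypothesis of risk zero. For each pair $(P,Q)$, choose such a hypothesis $g$ for $\alpha=1/2$. Let $\mathcal G$ be the set of these *true labelings*. Finite Natarajan dimension is sufficient for learnability [1, Theorem 9]. The exact condition is the following.

> **Theorem 9.** In a realizable density-based space, OOD detection is learnable for $\mathcal H$ **if and only if** $\mathcal G$ is totally bounded for the pseudometric $\mu(g\ne g')$.

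> **Theorem 10.** Let $n\ge v\ge1$ be integers, let $b\ge1$, and put $\psi=\min\{1,\ b^2v\ln(en/v)/n\}$.
>
> 1) In every realizable density-based space with parameter $b$ and graph dimension at most $v$, some algorithm has expected excess risk at most $C\psi$ at sample size $n$, where $C$ is universal.
>
> 2) In some such space, with $K=1$ and the zero-one loss, every algorithm has worst-case expected excess risk at least $\psi/40$ at sample size $n$.

The rate in [1, Theorem 9] is $O(n^{-(1-\theta)/2})$ for every $\theta\in(0,1)$. For one ID class, upper bounds of order $v/n$ up to logarithms are already known [6], and our algorithm is the minimum-volume rule of [14, 1]. The contribution of Theorem 10 is the matching lower bound, including the logarithm and the factor $b^2$.

**Learnability under AUC.** In [2], algorithms may instead output a ranking function $s:\mathcal X\to\mathbb R$ from a given space, and the risk is
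$$1-\mathrm{AUC}(s)=\mathbb E_{x\sim P,\,x'\sim Q}\big[\mathbf 1_{s(x)<s(x')}+\tfrac12\mathbf 1_{s(x)=s(x')}\big].$$

**Corollary 1.** *Theorem 6 holds for every space of Borel ranking functions, when learnability and Conditions 2 and 4 are stated with this risk.*

## 7 Discussion

**Understanding Uniform Integrability.** Theorem 6 needs this assumption on both sides. Theorem 4 gives a learnable space with only two OOD distributions in which Condition 4 fails. For the other side, let $P$ be uniform on $[0,1]$, let the OOD distributions be the point masses at the integers $i\ge2$, and let $h_j$ accept exactly $[0,1]\cup[j,\infty)$. Any finitely many domains share a perfect hypothesis, so $\omega\equiv0$. Yet at each sample size, every algorithm accepts $i$ with probability tending to one as $i\to\infty$.

**Understanding Near-OOD Detection.** Theorems 5–7 assume neither disjoint supports nor an unknown prior. They therefore also decide learnability when the ID and OOD distributions overlap, including the known-prior setting of [3].

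## 8 Related Work

**OOD Detection Theory.** The model, the linear and compatibility conditions, and the use of MMD to identify one of finitely many ID distributions come from [1]. The AUC model is from [2]. Besides their counterexample, Garov and Chaudhuri [3] give geometric and smoothness conditions that suffice for uniform or non-uniform learnability in the realizable case.

**Positive-only Learning Theory.** Ben-David, Mansouri, Mehrotra and Zampetakis [4] characterize randomized proper learning from positive examples in the realizable, distribution-free model. Three ideas that we use appear there in that setting: lists of hypotheses, their sparsification through the dual VC dimension (following Moran and Yehudayoff [10]), and the obstruction that point masses create for deterministic learners. Ben-David, Mansouri and Anay Mehrotra [5] characterize deterministic learning on small domains and show that it is independent of ZFC in general. Their learners see unordered samples. Those of [1] see the order, which lets us use von Neumann's extractor [11]. Lee, Mehrotra and Zampetakis [6] study positive-only learning under smoothness with respect to a reference measure. Theorem 9 is an analogue of the fixed-distribution theorem of Benedek and Itai [13].

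**Consistent Testing and Estimation.** Le Cam and Schwartz [7] characterize uniformly consistent tests and estimators through the product measures $P^k$. Their condition is known to simplify under uniform integrability; see Ermakov [8]. These results are the closest precedents for Theorems 5 and 6, and Lemma 2 below is a version of that simplification. Our problem differs in three ways: there is no single parameter to estimate, the hypothesis space need not be compact, and one output must serve many unobserved test distributions. Our selection rule is a minimum-distance rule in the style of Yatracos [20].

## 9 Conclusions and Future Works

We have characterized the learnability of OOD detection for all hypothesis spaces of finite Natarajan dimension in dominated spaces, and for all hypothesis spaces in UI and finite-ID-distribution spaces. Two parts of the question in [1] remain open. The first concerns undominated ID families, where our necessity proof applies but our construction need not give a Borel algorithm. The second concerns hypothesis spaces of infinite Natarajan dimension outside UI and finite-ID-distribution spaces.

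---

# Appendix

## A Notations and Standard Facts

The letter $C$ denotes universal constants, $\delta_z$ is the point mass at $z$, and $\hat\nu_N$ is the empirical measure of $N$ independent draws from a probability measure $\nu$. In Facts 1 and 2, $\mathcal B$ is a class of Borel sets with VC dimension at most $v$, where $v\ge1$.

**Fact 1** [15, 16]. The class $\mathcal B$ has at most $(N+1)^v$ traces on $N$ points, is totally bounded in $L^1(\nu)$, and has dual VC dimension less than $2^{v+1}$.

**Fact 2** [15, 17]. Suppose that $\mathcal B$ is countable, or is indexed by a standard Borel space with a Borel membership relation. Then
$$\mathbb E\sup_{B\in\mathcal B}|\hat\nu_N(B)-\nu(B)|\le C\sqrt{v/N}.$$
For $N\ge v$, the supremum of $\nu(B)$ over the sets with $\hat\nu_N(B)=0$ has expectation at most $Cv\ln(eN/v)/N$.

**Fact 3** [12, 21]. The Gaussian MMD is a metric on probability measures. Convergence in distribution implies convergence in MMD, and $\mathbb E\,\mathrm{MMD}(\hat\nu_N,\nu)\le C/\sqrt N$.

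**Fact 4** (Dunford–Pettis [19, §4.7]). Every sequence in a UI family has a subsequence that converges on every Borel set to a probability measure.

We also use two consequences of Markov's inequality. First, if a family is UI with respect to $\nu$, then for every $\epsilon>0$ there is $\eta>0$ such that
$$|g|\le1\ \text{ and }\ \int|g|\,d\nu\le\eta\quad\Longrightarrow\quad\int|g|\,dP\le\epsilon\ \text{ for all $P$ in the family}.\tag{2}$$
Second, products of members of two UI families form a UI family with respect to $\nu\otimes\nu'$. Indeed, a set of small product measure has sections of small $\nu'$-measure outside a set of small $\nu$-measure.

## B Proof of Theorem 1

**First**, suppose that $\mathbf A$ has expected excess risk at most $\epsilon$ at sample size $n$. Then (1) holds with $t=0$. If $P(\{z\})\ge1-1/(2n)$, the sample equals $(z,\dots,z)$ with probability at least $1/2$. Since $r_D\ge0$, this gives $r_D(\mathbf A(z,\dots,z))\le2\epsilon$. Hence Condition 2 holds.

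**Second**, assume list-learnability and Condition 2, and fix $\epsilon\in(0,1/2)$. Take $n$, $t$ and $\mathbf A_i$ as in (1), and take $\delta\le\epsilon$ as in Condition 2. The dominating measure gives positive mass to only countably many points $z$. For each of them, let $h_z$ be the hypothesis provided by Condition 2. For all other $z$, let $h_z$ be one fixed hypothesis. Choose $N$ such that a binomial variable with parameters $(N,\delta)$ is less than $t$ with probability at most $\epsilon$.

Split a sample of size $n+2N$ into $S\in\mathcal Z^n$ and pairs $(z_1,z_1'),\dots,(z_N,z_N')$. Each pair with $z_j\ne z_j'$ gives a bit, which records whether $z_j$ precedes $z_j'$ lexicographically. If there are at least $t$ bits, read the first $t$ as an index $i$ and output $\mathbf A_i(S)$. Otherwise output $h_{z_1}$. This algorithm is Borel.

Each pair is exchangeable. So, given which pairs are unequal, the bits are independent, fair and independent of $S$. By (1), the first branch contributes at most $\epsilon$ to the expected excess risk. For the second branch there are two cases.

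- If every point has $P$-mass below $1-\delta$, a pair is unequal with probability $1-\sum_zP(\{z\})^2\ge\delta$. The branch then has probability at most $\epsilon$.
- If $P(\{z\})\ge1-\delta$ for some $z$, then $\mathbb E\,r_D(h_{z_1})\le\epsilon+\delta$.

The expected excess risk is therefore at most $3\epsilon$. ∎

## C Proofs of Theorems 2, 3 and 4

In these proofs, every listed pair $(P,Q)$ is taken with all $\alpha\in[0,1)$.

### C.1 Proof of Theorem 2

Let $x_j=2+1/j$ and $\mathcal X=[0,1]\cup\{x_j:j\ge1\}$. Let $h_j$ accept exactly $[0,1]\cup\{x_j\}$. Then $\mathcal H=\{h_j:j\ge1\}$ has VC dimension one. The ID distribution $P$ is uniform on $[0,1]$, and the OOD distributions are the $\delta_{x_j}$.

For $D=(P,\delta_{x_j},\alpha)$ we have $r_D(h_i)=\alpha\mathbf 1_{i=j}$. Every hypothesis has excess risk $1/2$ on some domain, so Condition 1 fails. Let $u$ be the first sample point, and output $h_{1+\lfloor nu\rfloor}$. Each index has probability at most $1/n$, so the expected excess risk is at most $1/n$. ∎

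### C.2 Proof of Theorem 3

Let $\mu$ be Lebesgue measure on $\mathcal X=[0,3]$. For $j\ge1$ and $\sigma=\pm1$, define a pair as follows.

- $P_{j,\sigma}$ has density $1+\sigma/(2j)$ on $[0,\frac12]$ and $1-\sigma/(2j)$ on $(\frac12,1]$.
- $Q_{j,\sigma}$ has density $\frac12+4\sigma a_j$ on $(1,2]$ and $\frac12-4\sigma a_j$ on $(2,3]$.

These pairs form a density-based space with $b=8$. Let $h_{+1}$ reject exactly $(1,2]$, and let $h_{-1}$ reject exactly $(2,3]$. On the class of $P_{j,\sigma}$, the hypothesis $h_\sigma$ is optimal and $h_{-\sigma}$ has excess risk $8\alpha a_j$. So Condition 1 holds.

The total variation distance between $P_{n,+1}^n$ and $P_{n,-1}^n$ is at most $n\cdot\frac1{2n}=\frac12$. Hence, for one of the two signs, any given algorithm outputs $h_{-\sigma}$ with probability at least $1/4$. At $\alpha=1/2$ its expected excess risk is at least $a_n$.

Conversely, estimate $\sigma$ by comparing the numbers of sample points in the two halves of $[0,1]$. By Hoeffding's inequality, the expected excess risk is at most $\sup_j8a_je^{-n/(8j^2)}$. This tends to zero if $a_j\to0$. ∎

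### C.3 Proof of Theorem 4

The feature space consists of the following distinct points: $o_0$ and $o_1$; points $\mathrm{key}(i,w)$, for $i\le k$ and finite binary strings $w$; and points $\mathrm{bit}(j,c)$, for $j\ge1$ and $c\in\{0,1\}$. For $\sigma\in\{0,1\}$, the hypothesis $h_\sigma$ rejects only $o_\sigma$.

Given $N\ge1$ and $w=(w_1,\dots,w_k)$ with $w_i\in\{0,1\}^N$, put $s=w_1\oplus\dots\oplus w_k$. Let $q_{s,\sigma}$ be uniform on $\{\mathrm{bit}(j,s_j\oplus\sigma):j\le N\}$. The domain space consists of all pairs
$$P_{w,\sigma}=\frac1{k+1}\Big(q_{s,\sigma}+\sum_{i=1}^k\delta_{\mathrm{key}(i,w_i)}\Big),\qquad Q=\delta_{o_\sigma}.$$

**First**, a sample that contains all $k$ keys and one bit point determines $\sigma$, and $h_\sigma$ has risk zero. This gives the rate $(k+1)(1-\frac1{k+1})^n$.

**Second**, consider the two domains with the same $w$, with $\alpha=1/2$, and with $\sigma=0,1$. The two excess risks of any hypothesis sum to $1/2$, so this pair is not $\frac15$-compatible. It remains to find $w$ for which the pair has small diameter. Draw $w$ uniformly at random.

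By adding unused coordinates, we may assume that the discrepancy has order exactly $k$. Let its class $\mathcal B$ have VC dimension at most $v$. The measure $P_{w,\sigma}^k$ is the average of $(k+1)^k$ product measures, each factor being a key or $q_{s,\sigma}$. Products that consist only of keys do not depend on $\sigma$.

Fix a product with $m\ge1$ factors $q_{s,\sigma}$, and condition on the keys that occur in it. There are at most $k-1$ of them, so $s$ is still uniform. The product gives $B\in\mathcal B$ the mass $q_{s,\sigma}^m(B')$, where $B'$ is the section of $B$ at these keys, restricted to bit points with $j\le N$. By Fact 1, there are at most $((2N)^k+1)^v$ such sections.

Flipping one coordinate of $s$ changes $q_{s,\sigma}^m(B')$ by at most $k/N$, and the mean of this quantity does not depend on $\sigma$. McDiarmid's inequality gives
$$\Pr\big[\,|q_{s,0}^m(B')-q_{s,1}^m(B')|>\delta\,\big]\le4e^{-\delta^2N/(2k^2)}.$$
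For large $N$, a union bound over products and sections yields a $w$ with $\Delta(P_{w,0},P_{w,1})\le\delta$.

**Third**, let $\varphi$ be any bounded feature map. The two kernel means differ by
$$\frac1{(k+1)N}\sum_{j\le N}(-1)^{s_j}\big(\varphi(\mathrm{bit}(j,0))-\varphi(\mathrm{bit}(j,1))\big).$$
The signs are independent and fair, so the expected squared norm is $O(1/N)$. ∎

## D Proof of Theorem 5

We need three lemmas. We also use the following bound. If the probabilities that two mixtures $\rho,\rho'$ assign label $y$ to $x$ differ by at most $\eta$ for every $(x,y)$, then Fubini's theorem gives
$$|r_D(\rho)-r_D(\rho')|\le(K+1)\eta\qquad\text{for every domain }D.\tag{3}$$

**Lemma 1** (cf. [10, 4]). *Let $\mathcal H$ have finite graph dimension $v$. For every $\epsilon>0$ there is $t$ such that every mixture $\rho$ admits a list $\rho'$ of length $2^t$ with $|r_D(\rho)-r_D(\rho')|\le\epsilon$ for all domains $D$.*

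*Proof.* The sets $\{u:h_u(x)=y\}$, $(x,y)\in\mathcal W$, have a Borel membership relation. By Fact 1, their VC dimension is less than $2^{v+1}$. By Fact 2, if $t$ is large in terms of $v$, $K$ and $\epsilon$, some draw $u_1,\dots,u_{2^t}$ approximates all their probabilities within $\epsilon/(K+1)$. Now apply (3). ∎

**Lemma 2.** *Let $\mathcal P$ be a family on $\mathcal W$ that is UI with respect to $\nu$, and let $k\ge1$.*

*1) The MMD-closure of $\mathcal P$ is compact and UI with respect to $\nu$.*

*2) Let $(V,\nu')$ be a probability space and let $G:\mathcal W^k\times V\to[0,1]$ be measurable. Then $P\mapsto\int G(S,\cdot)\,dP^k(S)$ is uniformly continuous from $(\mathcal P,\mathrm{MMD})$ to $L^1(\nu')$.*

*3) Let $\mathcal B$ be a class of sets that is totally bounded in $L^1(\nu^k)$. Then $\sup_{B\in\mathcal B}|P^k(B)-P'^k(B)|\to0$ as $\mathrm{MMD}(P,P')\to0$, uniformly over $P,P'\in\mathcal P$.*

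*Proof.* 1) Convergence on every Borel set implies convergence in distribution, and hence in MMD. By Facts 3 and 4, every MMD-limit of a sequence in $\mathcal P$ is therefore the setwise limit of a subsequence. Setwise limits preserve the inequalities that define UI. So the closure is UI, and Fact 4 shows that it is compact.

2) **First**, $P\mapsto P(B)$ is uniformly continuous for each Borel set $B$. Otherwise there are sequences with $\mathrm{MMD}(P_j,P_j')\to0$ and $|P_j(B)-P_j'(B)|\ge\epsilon>0$. Along a subsequence both converge setwise. The limits coincide because MMD is a metric, which is a contradiction.

**Second**, if $G$ is the indicator of a rectangle $B_1\times\dots\times B_k\times B'$, the map is $P\mapsto\prod_iP(B_i)\,\mathbf 1_{B'}$, which is uniformly continuous. The claim follows for linear combinations of such indicators.

**Third**, a general $G$ is a limit in $L^1(\nu^k\otimes\nu')$ of $[0,1]$-valued linear combinations $G_j$ of this kind. The measures $P^k\otimes\nu'$ are UI, so (2) gives $\sup_P\int|G-G_j|\,d(P^k\otimes\nu')\to0$. Thus the map is a uniform limit of uniformly continuous maps.

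3) For a single set $B$, apply 2) with $G(S,\cdot)=\mathbf 1_B(S)$. Since the measures $P^k$ are UI, a sufficiently fine finite net of $\mathcal B$ in $L^1(\nu^k)$ is an $\epsilon$-net in every $L^1(P^k)$. The claim follows. ∎

**Lemma 3.** *Suppose that every subset of $\mathscr D$ with $\Delta$-diameter at most $\delta$ is $\epsilon$-compatible. Then (1) holds with $3\epsilon$ in place of $\epsilon$ in each of the following cases:*

*(a) $\mathscr D$ is dominated, $\Delta$ is a VC discrepancy, and $\mathcal H$ has finite graph dimension;*

*(b) the ID distributions form a UI family and $\Delta=\mathrm{MMD}$.*

*Proof.* In case (a), take a dominating probability measure $\nu$, and replace $\mathcal B$ by a countable subclass that is dense in $L^1(\nu^k)$. This does not change $\Delta$ on the ID distributions, since $P^k\ll\nu^k$.

In both cases $\Delta(P,P')=\|m_P-m_{P'}\|$. In (a), $m_P=(P^k(B))_{B\in\mathcal B}$ with the supremum norm. In (b), $m_P$ is the kernel mean, and we put $k=1$. Let $\hat m$ be the empirical version of $m_P$ computed from $N$ blocks of $k$ sample points. By Fact 2 or 3 and Markov's inequality, we can fix $N$ such that
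$$\Pr\big[\|\hat m-m_P\|>\delta/8\big]\le\epsilon\qquad\text{for every }P.$$

Choose ID distributions $P_1,P_2,\dots$ that form a $\delta/8$-net of the ID family. In (a) a countable net exists, because $L^1(\nu)$ is separable and $\Delta$ is at most $k$ times the total variation distance. In (b) a finite net exists by Lemma 2.

The set $\mathscr E_j=\{D\in\mathscr D:\Delta(P,P_j)\le\delta/2\}$ has diameter at most $\delta$, so it is $\epsilon$-compatible. Hence there are lists $(h_{j,1},\dots,h_{j,2^t})$, with $t$ independent of $j$, whose excess risk on $\mathscr E_j$ is at most $2\epsilon$. In (a) this follows from Lemma 1. In (b) it follows by rounding the weights of finitely many lists to multiples of $2^{-t}$.

Let $J$ be the first index with $\|\hat m-m_{P_J}\|\le\delta/4$, and let $J=1$ if there is none. Then $J$ is a Borel function of the sample. Put $\mathbf A_i(S)=h_{J,i}$. If $\|\hat m-m_P\|\le\delta/8$, such an index exists and $\Delta(P,P_J)\le3\delta/8$, so $D\in\mathscr E_J$. The left side of (1) is therefore at most $2\epsilon+\epsilon$. ∎

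*Proof of Theorem 5.* **First**, Conditions 2 and 3 imply learnability, by Lemma 3(a) and Theorem 1.

**Second**, assume learnability. Condition 2 holds by Theorem 1. Fix $\epsilon>0$, and let $\mathbf A$ have expected excess risk at most $\epsilon$ at sample size $k$. Define
$$B_{x,y}=\{S\in\mathcal Z^k:\mathbf A(S)(x)=y\},\qquad(x,y)\in\mathcal W.$$
If these sets shatter $S_1,\dots,S_m$, then the dual of the graph class of $\mathcal H$ shatters $\mathbf A(S_1),\dots,\mathbf A(S_m)$. By Fact 1, they therefore have finite VC dimension. Let $\Delta$ be their discrepancy.

Let $\rho_P$ be the mixture $(\mathbf A(S))_{S\sim P^k}$. Consider a nonempty $\mathscr E\subset\mathscr D$ with $\Delta$-diameter at most $\epsilon/(K+1)$, and fix one of its ID distributions $P_0$. For $D=(P,Q,\alpha)\in\mathscr E$, inequality (3) gives
$$r_D(\rho_{P_0})\le r_D(\rho_P)+(K+1)\Delta(P,P_0)\le2\epsilon.$$
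By Lemma 1, $\mathscr E$ is $3\epsilon$-compatible. So Condition 3 holds.

**Third**, let the ID family be UI. By Fact 1 and part 3) of Lemma 2, a small MMD-diameter forces a small $\Delta$-diameter. Hence Condition 3 implies its MMD version. That version and Condition 2 imply learnability, by Lemma 3(b) and Theorem 1. ∎

## E Proofs of Theorem 6 and Corollary 1

In a UI space, the distributions $D=(1-\alpha)P+\alpha Q$ are UI with respect to the same $\nu$. We first prove a minimax lemma.

**Lemma 4.** *Let $\mathscr E$ be a subset of a UI space and let $\epsilon>0$. Suppose that $\inf_h\sum_j\lambda_jr_{D_j}(h)\le\epsilon$ for all $D_1,\dots,D_l\in\mathscr E$ and all probability vectors $\lambda$. Then $\mathscr E$ is $2\epsilon$-compatible.*

*Proof.* Let $\mathcal C$ be the closed convex hull of $\{L_h:h\in\mathcal H\}$ in $L^2(\nu)$. Its members take values in $[0,1]$, and it is weakly compact. For $D\in\mathscr E$, put
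$$\mathcal C_D=\Big\{u\in\mathcal C:\int u\,dD\le\inf_hR_D(h)+\tfrac32\epsilon\Big\}.$$
This set is convex, and it is norm-closed by (2). It is therefore weakly closed.

Given $D_1,\dots,D_l\in\mathscr E$, the convex hull of the vectors $(r_{D_j}(h))_{j\le l}$, $h\in\mathcal H$, meets $(-\infty,\frac32\epsilon)^l$. Otherwise a separating hyperplane would give a probability vector $\lambda$ with $\inf_h\sum_j\lambda_jr_{D_j}(h)\ge\frac32\epsilon$. So the sets $\mathcal C_D$ have the finite intersection property, and some $u$ belongs to all of them.

This $u$ is a limit in $L^2(\nu)$ of convex combinations $u'$ of the $L_h$ with rational weights. By (2), one of them satisfies $\int|u-u'|\,dD\le\epsilon/2$ for all $D$. The corresponding list has excess risk at most $2\epsilon$ on $\mathscr E$. ∎

*Proof of Theorem 6.* **First**, assume Conditions 2 and 4. If $\omega(\delta)\le\epsilon$, Lemma 4 shows that every set of MMD-diameter at most $\delta$ is $2\epsilon$-compatible. Lemma 3(b) and Theorem 1 give learnability.

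**Second**, assume learnability. Condition 2 holds by Theorem 1. Fix $\epsilon>0$, let $\mathbf A$ have expected excess risk at most $\epsilon$ at sample size $k$, and put
$$u_P(w)=\int L_{\mathbf A(S)}(w)\,dP^k(S),\qquad w\in\mathcal W.$$
By part 2) of Lemma 2 and by (2), there is $\delta>0$ such that, for ID distributions $P$ and $P'$,
$$\mathrm{MMD}(P,P')\le\delta\quad\Longrightarrow\quad\int|u_P-u_{P'}|\,dD\le\epsilon\ \text{ for all }D\in\mathscr D.$$
Let $D_1,\dots,D_l$ have MMD-diameter at most $\delta$, with ID distributions $P_1,\dots,P_l$. For each $j$,
$$\mathbb E_{S\sim P_1^k}\,r_{D_j}(\mathbf A(S))=\mathbb E_{S\sim P_j^k}\,r_{D_j}(\mathbf A(S))+\int(u_{P_1}-u_{P_j})\,dD_j\le2\epsilon.$$
Therefore, for every probability vector $\lambda$,
$$\inf_h\sum_j\lambda_jr_{D_j}(h)\le\mathbb E_{S\sim P_1^k}\sum_j\lambda_jr_{D_j}(\mathbf A(S))\le2\epsilon.$$
Thus $\omega(\delta)\le2\epsilon$. Since $\omega$ is nondecreasing, Condition 4 holds. ∎

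*Proof of Corollary 1.* Theorem 1, Lemmas 3(b) and 4, and the proof above use only two properties of the risk. It is the integral of a $[0,1]$-valued function $L_h$ against a measure from a UI family, and $L_{\mathbf A(S)}(w)$ is jointly Borel. The risk $1-\mathrm{AUC}$ has both properties on $\mathcal X\times\mathcal X$, because the products of the marginals of $P$ and $Q$ form a UI family. ∎

We record a special case for the next proofs.

**Lemma 5.** *Let $\mathscr D$ be a UI space. Suppose that for every $\epsilon>0$ there is $\delta>0$ such that every subset of MMD-diameter at most $\delta$ is purely $\epsilon$-compatible. Then OOD detection is learnable.*

*Proof.* Condition 4 is immediate. If $P(\{z\})\ge1-\delta/4$, then $\mathrm{MMD}(P,\delta_z)\le\delta/2$, so Condition 2 also holds. Apply Theorem 6. ∎

## F Proof of Theorem 7

By part 1) of Lemma 2, $\overline{\mathscr D}$ is compact and its distributions form a UI family. Each $L_h$ is a fixed linear combination of the indicators of the sets $\{(x,y):h(x)=i,\ y=j\}$. For fixed $i$ and $j$, these sets form a VC class as $h$ varies. By Fact 1 and part 3) of Lemma 2, the map $D\mapsto R_D$ is continuous from $\overline{\mathscr D}$ to the bounded functions on $\mathcal H$ with the supremum norm. Hence so is $D\mapsto r_D$.

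**First**, assume learnability. Fix a class in $\overline{\mathscr D}$ and $\epsilon>0$. The class is compact, so it contains $D_1,\dots,D_l$ whose excess risk functions form an $\epsilon$-net for those of the class.

Choose $D_{i,j}\in\mathscr D$ with $D_{i,j}\to D_i$ as $j\to\infty$. The $D_i$ share their ID distribution, so the MMD-diameter of $\{D_{1,j},\dots,D_{l,j}\}$ tends to zero. By continuity and Theorem 6,
$$\inf_h\frac1l\sum_ir_{D_i}(h)=\lim_{j\to\infty}\ \inf_h\frac1l\sum_ir_{D_{i,j}}(h)=0.$$
So some $h$ has $r_{D_i}(h)\le\epsilon$ for every $i$. Its excess risk is at most $2\epsilon$ on the whole class.

**Second**, let $\overline{\mathscr D}$ satisfy Condition 1, and suppose that the hypothesis of Lemma 5 fails. Then there are $\epsilon>0$ and sets $\mathscr E_j\subset\mathscr D$, with diameters tending to zero, that are not purely $2\epsilon$-compatible. Along a subsequence, their ID distributions converge to a single $P$.

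Let $h$ have excess risk at most $\epsilon$ on the class of $P$ in $\overline{\mathscr D}$. Choose $D_j\in\mathscr E_j$ with $r_{D_j}(h)>2\epsilon$. A further subsequence converges to some $D$ in the class of $P$, and $r_D(h)\ge2\epsilon$ by continuity. This is a contradiction, so Lemma 5 gives learnability. ∎

## G Proof of Theorem 8

**First**, let $\mathbf A$ have expected excess risk at most $\epsilon$ at sample size $n$. The mixture $(\mathbf A(S))_{S\sim P^n}$ has excess risk at most $\epsilon$ on the class of $P$. If $P$ is a point mass, this mixture is a single hypothesis. If $P$ is discrete, it is countably supported. It is then within $\epsilon$ of a list in total variation, and that list has excess risk at most $2\epsilon$.

**Second**, assume the stated condition. For each two distinct ID distributions, fix an event to which they give different probabilities. From $n$ sample points, select the ID distribution whose probabilities of these events are closest to the empirical ones in the maximum norm. By Hoeffding's inequality, the selection is wrong with probability $O(e^{-cn})$.

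Then use fresh sample points to draw from the mixture of the selected $P$.

- If $P$ is a point mass, nothing needs to be drawn.
- If $P$ is discrete but not a point mass, round the list to length $2^t$ at a cost of $\epsilon$, and extract $t$ bits as in Appendix B.
- If $P$ is not discrete, take the first fresh point that is not an atom of $P$. Its law is atomless, so a Borel map sends it to any prescribed law on a standard Borel space.

If the draw fails, output a fixed hypothesis. With enough sample points, the selection or the draw fails with probability at most $\epsilon$ for each of the finitely many $P$. The expected excess risk is then at most $3\epsilon$.

**Third**, under Condition 1, output a hypothesis whose excess risk is at most $e^{-n}$ on the selected class. This gives the exponential rate. ∎

## H Proofs of Theorems 9 and 10

Let $g$ be the true labeling of a pair $(P,Q)$, and let $f_P,f_Q\le2b$ be the marginal densities. Under both $P$ and $Q$, the label equals $g(x)$ almost surely. In particular $f_Q=0$ almost everywhere on $\{g\le K\}$. Hence
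$$f_P\ge2/b\ \ \mu\text{-a.e. on }\{g\le K\},\qquad r_D(h)=R_D(h)\le2b\,\mu(h\ne g).\tag{4}$$

### H.1 Proof of Theorem 9

**First**, assume learnability. Let $c$ be the smallest nonzero value of $\ell$. At $\alpha=1/2$ we have $r_D(h)\ge(c/b)\,\mu(h\ne g)$. Consider two pairs with $\mathrm{MMD}(P,P')\le\delta$ and true labelings $g,g'$. Weighting them equally and using the triangle inequality, we obtain
$$\omega(\delta)\ge\frac c{2b}\,\mu(g\ne g').$$
The ID family is totally bounded in MMD by Lemma 2, and $\omega(\delta)\to0$ by Theorem 6. So $\mathcal G$ is totally bounded.

**Second**, let $\mathcal G$ be totally bounded. Let $\nu$ be the normalized product of $\mu$ with the counting measure on the labels. The sets $\{(x,y):g(x)\ne y\}$, $g\in\mathcal G$, are totally bounded in $L^1(\nu)$.

Fix $\epsilon>0$. Since $P(g(x)\ne y)=0$, part 3) of Lemma 2 gives $\delta>0$ such that $\mathrm{MMD}(P,P')\le\delta$ implies $P'(g(x)\ne y)\le\epsilon$. By (4), $\mu(g\ne g',\ g'\le K)\le b\epsilon/2$. The same bound holds with $g$ and $g'$ exchanged. Wherever $g\ne g'$, one of the two labels is at most $K$, so $\mu(g\ne g')\le b\epsilon$.

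By (4) again, every set of MMD-diameter at most $\delta$ is purely $2b^2\epsilon$-compatible. Lemma 5 completes the proof. ∎

### H.2 Proof of Theorem 10

**First**, we prove the upper bound. Enumerate a countable $\mathcal H_0\subset\mathcal H$ that is dense for $\mu(h\ne h')$. Among the members of $\mathcal H_0$ that label the sample correctly, output the first one for which $\mu(h\le K)$ is within $1/(bn)$ of the infimum over those members. If there are none, output a fixed hypothesis. This algorithm is Borel.

Choose $h_j\in\mathcal H_0$ with $\mu(h_j\ne g)\le2^{-j}$. By the Borel–Cantelli lemma, almost surely all but finitely many $h_j$ label the sample correctly. So the output $h$ satisfies $\mu(h\le K)\le\mu(g\le K)+1/(bn)$. Subtracting $\mu(h\le K,\ g\le K)$ from both sides and using (4), we get
$$Q(h\le K)\le2b\,\mu(h\le K<g)\le2b\,\mu(g\le K<h)+\frac2n\le b^2P(h(x)\ne y)+\frac2n.$$
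By Fact 2, $\mathbb E\,P(h(x)\ne y)\le Cv\ln(en/v)/n$. Since $r_D(h)\le\max\{P(h(x)\ne y),\,Q(h\le K)\}\le1$, the upper bound follows.

**Second**, we construct the space for the lower bound. Put
$$t=n/v,\qquad s=\lceil4t/\ln(et)\rceil,\qquad q=\min\{1,b^2/s\}.$$
Since $\ln(et)\le t$, we have $4\le s\le5t/\ln(et)$. Since $\ln(et)\le\sqrt{et}$, we have $s\ge\sqrt{et}$, and hence $s\ln s\ge2t$.

Let $\mathcal X$ consist of a point $o$ and $v$ groups of $s+1$ points. A hypothesis rejects $o$ and exactly one point in each group, called its *hole*. The space $\mathcal H$ of all such hypotheses has graph dimension $v$.

For each $g\in\mathcal H$, let $P$ be uniform on the $vs$ points that $g$ accepts. Let $Q$ give mass $q/v$ to each hole of $g$ and mass $1-q$ to $o$. Let $\mu$ give mass $b/(2vs)$ to each point in a group and mass $(1-q)/2$ to $o$. The density of $(P+Q)/2$ is then $1/b$ at accepted points, $qs/b\in[1/b,b]$ at holes, and $1$ at $o$. These pairs form a realizable density-based space.

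**Third**, draw $g$ uniformly from $\mathcal H$, and fix a group. Let $U$ be the number of its accepted points that are absent from the sample. Then
$$\mathbb EU=s\Big(1-\frac1{vs}\Big)^n\ge se^{-2t/s}\ge1.$$
Two given accepted points are both absent with probability $(1-\frac2{vs})^n\le(1-\frac1{vs})^{2n}$. Hence $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$, and
$$\Pr[U\ge1]\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac12.$$

Given the sample, the hole is uniform on the $U+1$ absent points of the group. The output rejects only one point of the group. So when $U\ge1$, it accepts the hole with conditional probability at least $1/2$. Summing over the groups, the expected OOD risk is at least $q/4$. Therefore, for some $g$ and for $\alpha=1/2$, the expected excess risk is at least $q/8\ge\psi/40$. ∎
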